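# The Sharp Threshold for Screening Nested Models by Their Averaging Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Threshold model screening, proposed by Zhang, Yu, Zou, and Liang (2016), deletes the candidate models whose estimated weights fall below a threshold and then reweights the rest. We determine how large the threshold can be. Consider nested normal linear models with known variance and the Akaike-type penalty, and let $N$ be the smaller of the oracle risk and the number of covariates. Under a mild growth condition, every threshold of order $o\{(\log N/N)^{1/3}\}$ preserves asymptotic optimality, with no ordering or smoothness assumption on the coefficients. This rate cannot be improved: for polynomially decaying coefficients, every positive multiple of it destroys optimality. When the candidate list in that example is long enough, we also find the exact limit of the loss ratio and the exact constant beyond which no model survives. The results extend to generalized linear models with weak signals and slowly growing dimension.

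**KEYWORDS:** Asymptotic optimality; Isotonic regression; Kullback–Leibler loss; Lower bound; Model screening

## 1. Introduction

Model averaging combines the fits of several candidate models. A weight choice is called asymptotically optimal if its loss, divided by the smallest loss over all weights, tends to one. Hansen (2007) and Wan, Zhang, and Zou (2010) established this property for the Mallows criterion, and Peng, Li, and Yang (2023) obtained it for nested models under much weaker conditions. Zhang et al. (2016), henceforth ZYZL, extended the criterion to generalized linear models (GLMs) through the Kullback–Leibler (KL) loss.

Long candidate lists are usually shortened before the final average is formed; see Yu, Li, and Zhang (2026) for a recent discussion and Cui and Yang (2026) for constructions of short lists. Theorem 3 of ZYZL shows that optimality survives screening if the retained models support a nearly optimal weight vector. That assumption motivates their threshold model screening (TMS), which retains the models with large estimated weights. TMS was the best of their three strategies in simulations, but they left its theory open. To our knowledge, the thresholds for which it is optimal have not been determined.

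This article determines them for nested candidates. There are two difficulties. First, with $k+1$ candidates, the obvious way to make the discarded weight small is to take a threshold of order $o(1/k)$. To go further, one must show that the estimated weights concentrate on few models, even when the risk-optimal weights are spread over all of them. Second, the surviving models must have suitable sizes, whatever the pattern of the coefficients.

Our starting point is the known connection between nested averaging and isotonic regression (Beran and Dümbgen 1998; Chen, Klusowski, and Tan 2023), under which weights correspond to jumps of an isotonic fit. Sparsity of estimated weights was noted by Breiman (1996) and Feng, Liu, and Okui (2020). For a smooth, strictly monotone mean, an isotonic fit to $N$ points has on the order of $N^{1/3}$ jumps (Meyer and Woodroofe 2000; Groeneboom 2011), whose limiting process was described by Groeneboom (1989). Its uniform error has order $(\log N/N)^{1/3}$ (Durot, Kulikov, and Lopuhaä 2012), which bounds the jumps from above.

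Screening requires a bound in the other direction, for means that need be neither smooth nor monotone. We prove that every fixed range of levels contains an unusually large jump, and that these rare jumps suffice once the weights are re-estimated. A moderate deviation calculation then gives the exact size of the largest jumps for polynomially decaying coefficients.

Section 2 describes the procedure. Section 3 proves optimality below the boundary. Section 4 gives the matching lower bound and the exact behavior at the boundary. Section 5 treats GLMs, and Section 6 concludes. Conditions and proofs are in the Appendices.

## 2. Model Averaging Estimation and Threshold Screening

Let $\mathbf y\sim N(\boldsymbol\mu,\mathbf I_n)$, the known variance having been scaled to one. Let $\mathbf X$ be a fixed $n\times k$ matrix of full column rank. Candidate $s$ uses the first $s$ columns, for $s=0,\ldots,k$. Gram–Schmidt orthogonalization changes none of the fits, so we take $\mathbf X^{\rm T}\mathbf X=\mathbf I_k$. Write

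$$\boldsymbol\beta=\mathbf X^{\rm T}\boldsymbol\mu,\qquad \mathbf z=\mathbf X^{\rm T}\mathbf y\sim N(\boldsymbol\beta,\mathbf I_k),\qquad \xi_n=\|\boldsymbol\mu-\mathbf X\boldsymbol\beta\|^2 .$$

All of these may depend on $n$. If $\xi_n>0$, every candidate is misspecified.

Let $\mathcal W$ be the simplex of weights $\mathbf w=(w_0,\ldots,w_k)^{\rm T}$, and put $\gamma_j=\sum_{s\ge j}w_s$. The averaged estimate of $\beta_j$ is $\gamma_jz_j$. The KL loss of ZYZL and its expectation are

$$\mathrm{KL}(\mathbf w)=\xi_n+\sum_{j=1}^k(\gamma_jz_j-\beta_j)^2,\qquad R(\mathbf w)=\xi_n+\sum_{j=1}^k\{\gamma_j^2+(1-\gamma_j)^2\beta_j^2\}. \tag{1}$$

The oracle risk is $r_n=\min_{\mathcal W}R(\mathbf w)$. We use the criterion of ZYZL with penalty factor $\lambda_n=2$. Up to an additive term free of $\mathbf w$, it is

$$\mathcal G(\mathbf w)=\sum_{j=1}^k\{(1-\gamma_j)^2z_j^2+2\gamma_j\}. \tag{2}$$

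Let $\widehat{\mathbf w}$ minimize $\mathcal G$ over $\mathcal W$, and let $\widehat\gamma_j$ be its cumulative weights. Given a threshold $\tau_n>0$, TMS forms

$$\mathcal S^*=\{s:\widehat w_s\ge\tau_n\},\qquad \mathcal W^*=\{\mathbf w\in\mathcal W:w_s=0\text{ for }s\notin\mathcal S^*\},$$

and returns $\widehat{\mathbf w}^*=\operatorname{argmin}_{\mathcal W^*}\mathcal G(\mathbf w)$. We study the loss ratio

$$\mathcal E_n=\frac{\mathrm{KL}(\widehat{\mathbf w}^*)}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)},$$

setting $\mathcal E_n=\infty$ if no model survives. As in Theorem 3 of ZYZL, the denominator uses the unscreened list. Thresholds are deterministic unless stated otherwise.

## 3. Asymptotic Optimality After Screening

**Theorem 1.** Suppose that Condition C.1 in Appendix A.1 holds, and let $N_n=\min(r_n,k)$. Then $\mathcal E_n\to1$ in probability in each of the following cases:

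(a) $\tau_n=o\{(\log N_n/N_n)^{1/3}\}$;

(b) $\tau_n=C(\log k+\sum_j\widehat\gamma_j^2)^{-1/3}$, where $C>0$ is any constant.

Condition C.1 holds if $k\to\infty$, $\|\boldsymbol\mu\|^2=O(n)$, and $r_n/\log n\to\infty$. It allows $k=n$ and $\xi_n=0$. By comparison, Theorem 3 of ZYZL takes the number of candidates to be fixed, requires $k^2n\xi_n^{-2}\to0$, and assumes that the screened set is adequate.

**Remark 1.** By (a), the threshold $k^{-1/3}$ is always safe under Condition C.1, and it retains at most $k^{1/3}$ models. The data-driven threshold in (b) can be much larger. By Lemma 1 below it is at least $\{C-o_p(1)\}N_n^{-1/3}$, and it requires no knowledge of $r_n$.

**Remark 2.** Nestedness cannot be dropped. Let $\tau_n\to0$ with $n\tau_n^2\to\infty$, and put $\epsilon=\tau_n/2$. Take orthonormal vectors $\mathbf e_1,\mathbf e_2$ and $\boldsymbol\mu=n^{1/2}\mathbf e_1$. Consider two models, with single covariates $\mathbf e_1+\epsilon\mathbf e_2$ and $\mathbf e_1-\mathbf e_2$. The differences between $\boldsymbol\mu$ and their fits are

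$$n^{1/2}\epsilon\{-\mathbf e_2+o_p(1)\}\quad\text{and}\quad n^{1/2}\{(\mathbf e_1+\mathbf e_2)/2+o_p(1)\}.$$

Give weight $\epsilon t$ to the second model. Both the loss and, up to a term free of $t$, the criterion equal $n\epsilon^2\{t^2/4+(1-t/2)^2+o_p(1)\}$, locally uniformly in $t$. By convexity their minimizers tend to $t=1$. TMS therefore deletes the second model, and $\mathcal E_n\to2$ in probability.

## 4. A Lower Bound and the Exact Cost of Screening

Consider coefficients with polynomial decay,

$$\beta_j^2=q(j/K),\qquad q(\zeta)=\zeta^{-2\alpha},\qquad \alpha>1/2, \tag{3}$$

where $K=K_n\to\infty$. The familiar design $\beta_j=n^{1/2}j^{-\alpha}$ has $K=n^{1/(2\alpha)}$. Put

$$H_n=(\log K/K)^{1/3}.$$

Condition C.2 consists of (3) and mild restrictions on $k$ and $\xi_n$. It implies Condition C.1 and $N_n\asymp K$.

**Theorem 2.** Suppose that Condition C.2 holds. If $\liminf\tau_n/H_n>0$, there is a $\delta>0$ such that

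$$P(\mathcal E_n\ge1+\delta)\to1 .$$

Consequently, under Condition C.2, TMS is asymptotically optimal if and only if $\tau_n=o(H_n)$.

Condition C.2 permits $k\asymp K$. The rate in Theorem 1(a) is therefore sharp both as a function of the oracle risk and as a function of the number of candidates.

To describe what happens at the boundary, define

$$\psi(\zeta)=\frac{2\,[\{2+4q(\zeta)\}\,|q'(\zeta)|]^{1/3}}{\{1+q(\zeta)\}^2},\qquad \kappa^*=\max_{\zeta>0}\psi(\zeta).$$

Appendix A.4 shows that $\psi$ increases strictly from zero to its maximum, attained at some $\zeta^*>1$, and then decreases strictly to zero. For $0<\kappa<\kappa^*$, let $\zeta_-<\zeta_+$ be the two solutions of $\psi(\zeta)=\kappa$.

**Theorem 3.** Suppose that Conditions C.2 and C.3 hold. The following limits hold in probability.

(a) For fixed $0\le\zeta_1<\zeta_2\le\infty$,

$$H_n^{-1}\max_{s:\ \zeta_1\le s/K\le\zeta_2}\widehat w_s\ \to\ \sup_{\zeta_1<\zeta<\zeta_2}\psi(\zeta).$$

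In particular, $P(\mathcal S^*=\emptyset)\to1$ if $\liminf\tau_n/H_n>\kappa^*$.

(b) If $\tau_n/H_n\to\kappa\in(0,\kappa^*)$, then $\mathcal S^*/K\to[\zeta_-,\zeta_+]$ in Hausdorff distance, and

$$\mathcal E_n\to1+\frac{\displaystyle\int_0^{\zeta_-}\frac{d\zeta}{1+q(\zeta)}+\int_{\zeta_+}^\infty\frac{q(\zeta)^2\,d\zeta}{1+q(\zeta)}}{\displaystyle\int_0^\infty\frac{q(\zeta)\,d\zeta}{1+q(\zeta)}} . \tag{4}$$

The first term in the numerator is the cost of losing the small models, which leaves the leading coefficients unshrunk. The second is the cost of losing the large models, which sets the trailing coefficients to zero.

**Remark 3.** Screening can make averaging worse than selection. As $\kappa\uparrow\kappa^*$, the limit (4) approaches the loss ratio of the single model of size $\zeta^*K$. The best single model has size $\{1+o(1)\}K$, and AIC attains its loss asymptotically by Lemma 1. For $\alpha=1$,

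$$\zeta^*=\sqrt2,\qquad \kappa^*=8\sqrt2/9 .$$

As $\kappa$ increases from $0$ to $\kappa^*$, the limit (4) then increases from $1$ to $3\sqrt2/\pi\approx1.350$. The ratio for AIC is $4/\pi\approx1.273$.

**Remark 4.** In the setting of Theorem 3, any constant threshold eventually deletes every model. The boundary decreases slowly, however. For $\alpha=1$, the quantity $\kappa^*H_n$ is still above $0.01$ at $K=10^7$. The theorem is thus compatible with good performance of small constant thresholds in problems of ordinary size.

## 5. Extension to Generalized Linear Models

Let the responses be independent, with densities

$$\exp[\{y_i\theta_{0i}-b(\theta_{0i})\}/\phi+c(y_i,\phi)],$$

where $\phi$ is known. Suppose that zero is interior to the natural parameter space and that $b''(0)>0$. This covers logistic and Poisson regression. Orthogonalize the design so that $\mathbf X^{\rm T}\mathbf X=\{\phi/b''(0)\}\mathbf I_k$, and suppose that $\boldsymbol\theta_0=\mathbf X\boldsymbol\beta$.

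Let $\widehat{\boldsymbol\beta}(\mathbf w)$ be the weighted average of the nested maximum likelihood estimators, and let $\mathbf X_i^{\rm T}$ be the $i$th row of $\mathbf X$. The criterion of ZYZL is

$$\mathcal G(\mathbf w)=\frac2\phi\sum_{i=1}^n\big[b\{\mathbf X_i^{\rm T}\widehat{\boldsymbol\beta}(\mathbf w)\}-y_i\mathbf X_i^{\rm T}\widehat{\boldsymbol\beta}(\mathbf w)\big]+2\sum_{s=0}^k sw_s .$$

The loss $\mathrm{KL}(\mathbf w)$ is twice the KL divergence from the true distribution to the fitted one. We define $R$ and $r_n$ by the formula in (1), with $\xi_n=0$.

**Theorem 4.** If Condition C.4 is added to their respective conditions, Theorems 1–3 hold for this GLM, with the same constants.

Condition C.4 restricts the dimension and the total signal to a small power of the sample size. Within that range, the boundary does not depend on the response distribution.

## 6. Concluding Remarks

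For the nested models considered here, $(\log N_n/N_n)^{1/3}$ is the boundary for thresholds that guarantee asymptotic optimality of TMS. Sampling noise explains why such large thresholds work. In the setting of Theorem 3, the risk-optimal weights on models of size comparable to $K$ are only $O(1/K)$. Estimation gathers them into much larger weights, at enough model sizes for reweighting to recover the oracle loss.

We have assumed a known dispersion, a fixed ordering of the covariates, and $\lambda_n=2$ in both steps. The simulations of ZYZL screen nonnested models using $\lambda_n=\log n$, which our theorems do not cover. GLMs with strong signals also remain open.

## Appendices

### A.1. Assumptions

**Condition C.1.** $k\to\infty$ and $r_n/\log(k+\|\boldsymbol\beta\|^2)\to\infty$.

**Condition C.2.** Equation (3) holds for $j\le k$, with $\alpha>1/2$ fixed. Moreover, $K\to\infty$, $K\le k$, $\log k=o(K)$, and $\xi_n=O(K)$.

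**Condition C.3.** $k\ge K^{1+1/(6\alpha)}$ and $\xi_n=o(K)$.

**Condition C.4.** $(k+\|\boldsymbol\beta\|^2)^{17}\max_i\|\mathbf X_i\|\to0$.

Under Condition C.2, the coordinatewise minimizers $\gamma_j=\beta_j^2/(1+\beta_j^2)$ of $R$ are decreasing. Hence

$$r_n=\xi_n+\sum_{j\le k}\frac{\beta_j^2}{1+\beta_j^2}\asymp K, \tag{A.1}$$

and Condition C.1 follows. Condition C.3 prevents weight from piling up on the largest model. Conditions C.2 and C.3 both hold for $\beta_j=n^{1/2}j^{-\alpha}$ with $k=n$ and $\alpha\ge2/3$.

If $\max_i\|\mathbf X_i\|^2=O(k/n)$, Condition C.4 holds when $k+\|\boldsymbol\beta\|^2=o(n^{1/35})$. We have not optimized this exponent.

Below, $c$ and $C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one.

### A.2. Preliminary Lemmas

**Lemma 1.** Under Condition C.1, there is a random variable $Z_n$ free of $\mathbf w$ such that, uniformly over $\mathcal W$,

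$$\mathrm{KL}(\mathbf w)=\{1+o_p(1)\}R(\mathbf w),\qquad \mathcal G(\mathbf w)-Z_n=\{1+o_p(1)\}R(\mathbf w).$$

Hence, for any data-dependent screened set, on the event that it is nonempty,

$$\mathcal E_n=\{1+o_p(1)\}\min_{\mathcal W^*}R(\mathbf w)/r_n . \tag{A.2}$$

*Proof.* Let $\chi_1,\ldots,\chi_k$ be independent and centered, with partial sums $S_t$ and $V_t=\operatorname{var}(S_t)$. For a nonincreasing sequence $a_j\in[0,1]$, put $t(g)=\#\{j:a_j>g\}$ and

$$J_i=\{g\in(0,1):2^i\le1+V_{t(g)}<2^{i+1}\},\qquad M_i=\max\{|S_t|:1+V_t<2^{i+1}\}.$$

We have $\sum a_j\chi_j=\int_0^1S_{t(g)}\,dg$ and $|J_i|^2\le\int_{J_i}2g\,dg$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_j a_j\chi_j\Big|\le\sum_i|J_i|M_i\le\Big\{1+\sum_j a_j^2\operatorname{var}(\chi_j)\Big\}^{1/2}\Big(\sum_i2^{-i}M_i^2\Big)^{1/2},$$

where $0\le i\le\log_2(1+V_k)$. The last factor does not depend on $(a_j)$. By Doob's inequality $EM_i^2\le8\cdot2^i$, so this factor is $O_p\{\log^{1/2}(2+V_k)\}$. Reversing the indices gives the same bound for nondecreasing sequences.

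Put $e_j=z_j-\beta_j$, $\bar\gamma_j=1-\gamma_j$, and $Z_n=\sum e_j^2-\xi_n$. Then

$$\mathrm{KL}-R=\sum\gamma_j^2(e_j^2-1)-2\sum(\bar\gamma_j-\bar\gamma_j^2)\beta_je_j,$$

$$\mathcal G-Z_n-R=\sum(\gamma_j^2-2\gamma_j)(e_j^2-1)+2\sum\bar\gamma_j^2\beta_je_j .$$

Apply the preceding bound with $a_j=\gamma_j,\gamma_j^2,\bar\gamma_j,\bar\gamma_j^2$. Both differences are at most $(1+2R)^{1/2}O_p\{\log^{1/2}(k+\|\boldsymbol\beta\|^2)\}$ in absolute value. Since $R\ge r_n$, this is uniformly $o_p(R)$. ∎

We next write the isotonic solution in inverse form. Put

$$v_j=Ez_j^2,\qquad W_t=\sum_{j\le t}z_j^2,\qquad F_t=\sum_{j\le t}v_j .$$

For real $x$, let $U(x)$ and $u(x)$ be the smallest maximizers over $t\in\{0,\ldots,k\}$ of $W_t-e^xt$ and $F_t-e^xt$, respectively. Let $f(x)=F_{u(x)}$. The functions $U$, $u$, and $f$ are nonincreasing. Also, $U(x)=s$ if and only if

$$W_s-W_t>e^x(s-t)\ \text{ for } t<s,\qquad W_t-W_s\le e^x(t-s)\ \text{ for } t>s. \tag{A.3}$$

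A weight vector corresponds to the nonincreasing function $t(g)=\#\{j:\gamma_j>g\}$ on $(0,1)$, which takes the value $s$ on an interval of length $w_s$. In these terms,

$$\mathcal G=W_k+2\int_0^1\{t(g)-(1-g)W_{t(g)}\}\,dg,$$

$$R=\xi_n+\|\boldsymbol\beta\|^2+2\int_0^1\{t(g)-(1-g)F_{t(g)}\}\,dg .$$

The pointwise minimizers are nonincreasing, and they are unique except at finitely many $g$. Therefore

$$\widehat w_s=\big|\{g\in(0,1):\widehat t(g)=s\}\big|,\qquad \widehat t(g)=U\{-\log(1-g)\}. \tag{A.4}$$

We call the set in (A.4) the *level interval* of model $s$. The minimizer of $R$ has the same description with $u$ in place of $U$. In particular, for $x>0$,

$$\sum_j\widehat\gamma_j^2\ge(1-e^{-x})^2U(x),\qquad r_n\ge(1-e^{-x})^2u(x). \tag{A.5}$$

The next two lemmas hold, with universal constants, for any finite sequence of independent normal variables $z_j$ with arbitrary means and with variances in $[1/2,2]$. We will also apply them to consecutive subsequences and under a change of measure. For such variables, the explicit moment generating function of $z_j^2$ gives

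$$\log E\exp\{\lambda(z_j^2-v_j)\}\le8\lambda^2v_j,\qquad|\lambda|\le1/8. \tag{A.6}$$

**Lemma 2.** For $0<h\le1$ and $\ell>0$, each of the events

$$\{F_{U(x)}\le f(x+h)-\ell\},\qquad\{F_{U(x)}\ge f(x-h)+\ell\}$$

has probability at most $\exp(-h^2\ell/128)$.

*Proof.* Let $s=u(x+h)$. On the first event, $t=U(x)<s$ and

$$W_s-W_t\le e^x(s-t)\le e^{-h}(F_s-F_t).$$

Thus $\sum_{t<j\le s}(v_j-z_j^2)\ge(h/2)(F_s-F_t)$, while $F_s-F_t\ge\ell$. Take $\lambda=h/32$. By (A.6),

$$\exp\Big\{\lambda\sum_{t<j\le s}(v_j-z_j^2)-8\lambda^2(F_s-F_t)\Big\}$$

is a nonnegative supermartingale as $t$ decreases from $s$. It starts at one and, on the event, reaches $\exp(h^2\ell/128)$. The maximal inequality proves the first bound.

On the second event, $t=U(x)>s=u(x-h)$ and $W_t-W_s\ge e^h(F_t-F_s)$. The same argument applies in the forward direction. ∎

The following lemma produces large weights.

**Lemma 3.** Let $t_1\le t_2$ satisfy $F_{t_2}-F_{t_1}\le\ell$, and let $0<\eta\le1$. Put $B=\{t_1\le U(x+\eta)\le U(x-\eta)\le t_2\}$. For every $M>0$,

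$$P\{U(x+\eta)=U(x-\eta)\}\ge e^{-M-C\eta^2\ell}\{P(B)-C\eta^2\ell/M^2\}.$$

*Proof.* For $t_1\le s\le t_2$, let $B_s=B\cap\{U(x)=s\}$. These events partition $B$. Let $T_s$ be the map that multiplies $z_j$ by $e^{\eta/2}$ for $t_1<j\le s$, multiplies $z_j$ by $e^{-\eta/2}$ for $s<j\le t_2$, and fixes the other coordinates.

Take $\mathbf z\in B_s$, and let $W'$ denote the partial sums of squares of $T_s\mathbf z$. By (A.3),

$$W'_s-W'_t>e^{x+\eta}(s-t)\quad\text{for }t_1\le t<s .$$

For $t<t_1$, use the original maximizer $s'=U(x+\eta)\in[t_1,s]$. We have

$$W'_{s'}-W'_t\ge W_{s'}-W_t>e^{x+\eta}(s'-t).$$

Adding the inequality between $s'$ and $s$ extends the first display to every $t<s$. The symmetric argument, through $U(x-\eta)\in[s,t_2]$, gives $W'_t-W'_s\le e^{x-\eta}(t-s)$ for every $t>s$. Therefore

$$T_sB_s\subset\{U(x+\eta)=U(x-\eta)=s\}.$$

In particular, the sets $T_sB_s$ are disjoint.

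It remains to compare probabilities. If $z\sim N(m,\sigma^2)$ is multiplied by $1+d$, the logarithm of the density ratio, including the Jacobian, is

$$\log(1+d)-d\,z(z-m)/\sigma^2-d^2z^2/(2\sigma^2).$$

Call this variable $L_j^\pm$ for coordinate $j$ and $1+d=e^{\pm\eta/2}$. Since $Ez(z-m)=\sigma^2$, we have $EL_j^\pm\ge-C\eta^2v_j$ and $\operatorname{var}(L_j^\pm)\le C\eta^2v_j$. Apply Kolmogorov's inequality forward to $L^+$ and backward to $L^-$. This gives an event $D$, with $P(D^c)\le C\eta^2\ell/M^2$, on which

$$\sum_{t_1<j\le s}L_j^++\sum_{s<j\le t_2}L_j^-\ge-M-C\eta^2\ell\quad\text{for all }s\in[t_1,t_2].$$

By a change of variables, $P\{T_s(B_s\cap D)\}\ge e^{-M-C\eta^2\ell}P(B_s\cap D)$. Summing over $s$ completes the proof. ∎

### A.3. Proof of Theorem 1

**Lemma 4.** Fix $0<x_-<x_+$. Suppose that $N\to\infty$ and $f(x_-)-f(x_+)=O(N)$, and let $\eta=o\{(\log N/N)^{1/3}\}$. Then whp $U$ is constant on some subinterval of $[x_-,x_+]$ of length $2\eta$.

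*Proof.* Put $L=\log N$ and $h=(L/N)^{1/3}$, so that $Nh=Lh^{-2}$. By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

*Case 1: on some subinterval $[x-2hL,x+2hL]$, the function $f$ decreases by at most $h^{-2}$.*

Let $[t_1,t_2]$ be the set of indices $t$ with

$$f(x+2hL)-h^{-2}\le F_t\le f(x-2hL)+h^{-2}.$$

Lemma 2, with step $hL$, shows that both $U(x\pm\eta)$ lie in $[t_1,t_2]$ with probability at least $1-2e^{-L^2/128}$. Apply Lemma 3 with $\ell=3h^{-2}$ and $M=(\eta/h)^{1/2}$. Since $\eta/h\to0$, we obtain $U(x+\eta)=U(x-\eta)$ whp.

*Case 2: on every subinterval of length $4hL$, the function $f$ decreases by more than $h^{-2}$.*

Place $m\asymp(hL^3)^{-1}$ intervals of length $hL^3$ in $[x_-,x_+]$, separated by gaps of the same length. On at least half of them, $f$ decreases by $O(N/m)$. Each of these contains an interval $[x_i-2h,x_i+2h]$ on which $f$ decreases by $O(Nh)=O(Lh^{-2})$. Define the index windows

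$$I_i=\{t:f(x_i+2h)-128Lh^{-2}\le F_t\le f(x_i-2h)+128Lh^{-2}\}.$$

Across each gap, $f$ decreases by at least $\lfloor L^2/4\rfloor h^{-2}$. The windows are therefore disjoint for large $n$. By Lemma 2, with probability at least $1-2m/N\to1$, both $U(x_i\pm\eta)$ lie in $I_i$ for every $i$.

Let $A_i$ be the event that the maximizers at $x_i+\eta$ and $x_i-\eta$ coincide when the maximization is restricted to $I_i$. These events involve disjoint sets of coordinates, so they are independent. Apply Lemma 3 to the subsequence belonging to $I_i$, with $P(B)=1$, $\ell=O(Lh^{-2})$, and $M=L^{1/2}$. Since $\eta^2\ell=o(L)$, we get $P(A_i)\ge N^{-o(1)}$ uniformly in $i$.

There are $N^{1/3-o(1)}$ such events, so whp one of them occurs. When the unrestricted maximizers lie in its window, they equal the restricted ones. ∎

We now show that, for any fixed $0<x_-<x_+$, whp a level interval of length at least $\tau_n$ has an interior point in $(1-e^{-x_-},1-e^{-x_+})$. The definition of $u(x_+)$ gives

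$$f(x_-)-f(x_+)\le e^{x_+}u(x_-).$$

By (A.4), constancy of $U$ on a subinterval of length $2\eta$ produces a weight of at least $2\eta e^{-x_+}$.

In case (a), (A.5) and $u\le k$ give $u(x_-)=O(N_n)$. Apply Lemma 4 with $N=N_n$ and $\eta=e^{x_+}\tau_n$.

In case (b), take $N=u(x_-)+\log k$ and $h_0=\min(x_-/2,1)$. Since $v_j\ge1$, Lemma 2 gives $U(x_--h_0)\ge u(x_-)-(\log k)/2$ whp. By (A.5), $\tau_n\le C'N^{-1/3}$ whp for some constant $C'$. Apply Lemma 4 with $\eta=e^{x_+}C'N^{-1/3}$.

Fix a small $\epsilon>0$ and apply this conclusion to finitely many intervals. Whp there are points $g_1<\cdots<g_m$ in $[\epsilon,1-\epsilon]$, each interior to the level interval of a surviving model, such that

$$g_1\le2\epsilon,\qquad g_m\ge1-2\epsilon,\qquad g_{i+1}-g_i\le\epsilon^2 .$$

Define $\varphi=0$ on $[0,g_1]$, $\varphi=g_i$ on $(g_i,g_{i+1}]$, and $\varphi=1$ on $(g_m,1]$. The cumulative weights $\varphi(\widehat\gamma_j)$ define a vector $\widetilde{\mathbf w}$ supported on the models $\widehat t(g_i)$, so $\widetilde{\mathbf w}\in\mathcal W^*$. For all $g\in[0,1]$,

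$$\varphi(g)\le\frac g{1-2\epsilon},\qquad1-\varphi(g)\le\frac{1-g}{1-2\epsilon}.$$

Hence $R(\widetilde{\mathbf w})\le(1-2\epsilon)^{-2}R(\widehat{\mathbf w})$. Lemma 1 gives $R(\widehat{\mathbf w})/r_n\to1$ in probability. Since $\epsilon$ is arbitrary, (A.2) proves the theorem. ∎

### A.4. Proof of Theorem 2

Write $H=H_n$ and $p=1+1/(2\alpha)\in(1,2)$. For $0<g<1$, put

$$\zeta_g=\{(1-g)/g\}^{1/(2\alpha)},\qquad\Psi(g)=\psi(\zeta_g)^3=32\alpha(1+g)g^p(1-g)^{5-p}.$$

The function $\Psi$ is strictly log-concave and vanishes at both endpoints. Its logarithmic derivative at $g=1/2$ is $4p-28/3<0$. This proves the properties of $\psi$ stated in Section 4.

Under (3), $u(x)=\#\{j\le k:v_j>e^x\}$. Lemma 2 with $h=H$ and $\ell=128KH$ therefore gives

$$P\{|\widehat t(g)-K\zeta_g|>CKH\}\le2/K, \tag{A.7}$$

uniformly over $g$ in a compact subset of $(0,1)$ subject to $K\zeta_g\le k$.

**Lemma 5.** Assume Condition C.2, and let $d$ be a fixed positive multiple of $H$. For large $n$ and all $g\in[d,1-2d]$ with $K\zeta_g\le k$,

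$$P\{\widehat t(g)=\widehat t(g+d)\}\le2\exp\{-cKd^3/\Psi(g)\},$$

where $c$ depends only on $\alpha$.

*Proof.* Put $v=1/(1-g)$, $x=\log v$, and $h=dv/3\le1/6$. Since $-\log(1-g-d)\ge x+3h$, the event implies $U(x)=U(x+3h)$.

As $d\le2g(1-g)$, we have $ve^{2h}-1\le gv+dv^2\le3gv$. The real numbers $j>0$ with $ve^h<1+q(j/K)\le ve^{2h}$ thus form an interval of length at least

$$Kvh(3gv)^{-p}/(2\alpha)\ge cKd\,v^{2-p}g^{-p}.$$

This interval lies below $K\zeta_g\le k$, and its length tends to infinity uniformly in $g$. Each integer $j$ in it has $v_j\ge v$. Consequently,

$$D:=f(x+h)-f(x+2h)\ge cKd\,v^{3-p}g^{-p},\qquad h^2D\ge cKd^3/\Psi(g).$$

If $U(x)=U(x+3h)$, then either $F_{U(x)}\le f(x+h)-D/2$ or $F_{U(x+3h)}\ge f(x+2h)+D/2$. Lemma 2 bounds both probabilities. ∎

Suppose that $\tau_n\ge\kappa H$ for some $\kappa>0$, and put $d=\kappa H/4$. Every subinterval of $(0,1)$ of length at least $4d$ contains a cell $[g,g+d]$, where $g$ is a multiple of $d$ in $[d,1-2d]$.

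Choose $\epsilon\in(0,1/2)$ so small that the bound in Lemma 5 is at most $2/K$ for $g\ge1-\epsilon$. For these $g$ we have $K\zeta_g\le K\le k$. A union bound over $O(H^{-1})$ cells shows that whp no level interval contained in $(1-\epsilon,1)$ has length at least $\tau_n$.

Thus whp no model smaller than $\widehat t(1-\epsilon)$ survives. By (A.7), there is a $c_0>0$ such that whp every $\mathbf w\in\mathcal W^*$ has $\gamma_j=1$ for all $j\le c_0K$. Comparing (1) with (A.1) gives

$$\min_{\mathcal W^*}R(\mathbf w)-r_n\ge\sum_{j\le c_0K}\frac1{1+\beta_j^2}\ge cK .$$

The first assertion follows from (A.2) and $r_n\asymp K$; it is immediate when $\mathcal S^*$ is empty. Applying it along subsequences and using Theorem 1 gives the equivalence. ∎

### A.5. Proof of Theorem 3

Fix $\kappa>0$ and a compact subset of $(0,1)$. For $g$ in this subset, put

$$v_-=\frac1{1-g},\qquad v_+=\frac1{1-g-\kappa H},\qquad J=v_+-v_-\sim\kappa Hv_-^2 .$$

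Let $I(g)=[t_1,t_2]$ consist of the integers within $C_1KH$ of $K\zeta_g$. By Condition C.3, it lies inside $[0,k]$ for large $n$. Choose $C_1$ large enough that the following two properties hold:

- $v_j\ge v_++J$ for $j\le t_1$, and $v_j\le v_--J$ for $j>t_2$.
- Both $\widehat t(g)$ and $\widehat t(g+\kappa H)$ lie in $I(g)$ with probability at least $1-4/K$. This is possible by (A.7).

Let $A(g)$ be the event that $W_t-v_-t$ and $W_t-v_+t$ have the same smallest maximizer over $I(g)$. It agrees with $\{\widehat t(g)=\widehat t(g+\kappa H)\}$ outside an event of probability at most $4/K$.

**Lemma 6.** Uniformly over the compact subset,

$$P\{A(g)\}=K^{-\kappa^3/\{3\Psi(g)\}+o(1)}.$$

*Proof.* Put $\sigma^2=2+4q(\zeta_g)$ and $\varepsilon_j=z_j^2-v_j$. Within the window, the $\beta_j$ are bounded and $\operatorname{var}(\varepsilon_j)=\sigma^2+o(1)$. Successive values of $v_j$ differ by $\{1+o(1)\}|q'(\zeta_g)|/K$. Let $\bar v_j$ be $v_j$ truncated to $[v_-,v_+]$. A Riemann sum gives

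$$\frac1{2\sigma^2}\sum_j\min(v_+-\bar v_j,\ \bar v_j-v_-)^2\sim\frac{KJ^3}{24\sigma^2|q'(\zeta_g)|}\sim\frac{\kappa^3\log K}{3\Psi(g)} . \tag{A.8}$$

*Upper bound.* For $s\in I(g)$, define

$$d_j(s)=\begin{cases}v_+-\bar v_j,&j\le s,\\ v_--\bar v_j,&j>s,\end{cases}\qquad Y_s=\sum_jd_j(s)\varepsilon_j,\qquad D_s=\sum_jd_j(s)^2 .$$

The coefficients vanish outside $(t_1,t_2]$. Also, $D_s/(2\sigma^2)$ is at least the left side of (A.8).

Suppose that $A(g)$ occurs with common maximizer $s$. For $t$ in the window, all sums $\sum_{t<j\le s}(z_j^2-v_+)$ and $\sum_{s<j\le t}(v_--z_j^2)$ are then nonnegative. The sequence $d_j(s)$ is nonnegative and nondecreasing for $j\le s$, and $-d_j(s)$ is nonnegative and nonincreasing for $j>s$. Summation by parts yields

$$Y_s\ge\sum_{j\le s}d_j(s)(v_+-v_j)+\sum_{j>s}d_j(s)(v_--v_j)\ge D_s .$$

Take a net in $I(g)$ with spacing $\lfloor H^{-2}\rfloor$. It has $O(\log K)$ points. For $0\le s-s'\le H^{-2}$,

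$$|D_s-D_{s'}|\le J^2H^{-2}=O(1),\qquad Y_s-Y_{s'}=J\sum_{s'<j\le s}\varepsilon_j .$$

Use (A.6) with $\lambda=\pm H(\log K)^{1/2}$ and a union bound. For any prescribed $C_2$, all these increments of $Y$ are $O\{(\log K)^{1/2}\}$ outside an event of probability $K^{-C_2}$. Apart from that event, $A(g)$ implies $Y_{s'}\ge\{1-o(1)\}D_{s'}$ at some net point $s'$.

Since $\max_j|d_j(s')|\to0$,

$$\log E\exp(Y_{s'}/\sigma^2)=\{1+o(1)\}D_{s'}/(2\sigma^2).$$

Markov's inequality bounds the probability at each net point by $\exp[-\{1-o(1)\}D_{s'}/(2\sigma^2)]$. The upper bound follows from (A.8) by taking $C_2$ large.

*Lower bound.* Fix $\delta\in(0,1)$ and widen $[v_-,v_+]$ by $\delta J$ at each end. Let $s_0=\#\{j:v_j>(v_-+v_+)/2\}$, and define $d_j=d_j(s_0)$ using the widened interval.

Define a measure $Q$ by tilting the density of each $z_j$ by $\exp(\lambda_jz_j^2)$, with $\lambda_j$ chosen so that $E_Qz_j^2=v_j+d_j$. Then $\lambda_j=\{1+o(1)\}d_j/\sigma^2$. Under $Q$ the coordinates are independent and normal, with variances $(1-2\lambda_j)^{-1}\to1$. By (A.8) for the widened interval,

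$$E_Q\log\frac{dQ}{dP}\sim\frac{(1+2\delta)^3\kappa^3\log K}{3\Psi(g)},\qquad\operatorname{var}_Q\Big(\log\frac{dQ}{dP}\Big)=O(\log K). \tag{A.9}$$

The second moments under $Q$ are at least $v_++\delta J$ for $j\le s_0$ and at most $v_--\delta J$ for $j>s_0$. The population maximizer under $Q$ is therefore $s_0$ at every slope strictly between these two values.

Apply Lemma 2 under $Q$ to the subsequence in the window, with $h$ a sufficiently small multiple of $H$. For a large constant $\Lambda$, with $Q$-probability at least $1/2$, the maximizers $t$ at both slopes $v_\pm$ satisfy $|F^Q_t-F^Q_{s_0}|\le\Lambda H^{-2}$. Here $F^Q_t=E_QW_t$.

Now apply Lemma 3 under $Q$ to the same subsequence, with $e^{x\pm\eta}=v_\pm$, $\ell=2\Lambda H^{-2}$, and a large constant $M$. Since $\eta^2\ell=O(1)$, we get $Q\{A(g)\}\ge c_\delta>0$. Chebyshev's inequality and (A.9) then give

$$P\{A(g)\}\ge\{c_\delta-o(1)\}K^{-(1+2\delta)^3\kappa^3/\{3\Psi(g)\}-o(1)} .$$

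Let $\delta\downarrow0$. ∎

*Proof of (a).* Let $\kappa_0$ be the supremum in the statement.

Suppose first that $0<\kappa<\kappa_0$. Choose a nondegenerate compact interval of values of $g$ on which $\zeta_g\in(\zeta_1,\zeta_2)$ and $\Psi(g)>\kappa^3$. It contains on the order of $H^{-1}=K^{1/3-o(1)}$ points with disjoint windows $I(g)$. The corresponding events $A(g)$ are independent. By Lemma 6, each has probability at least $K^{-1/3+c}$, so whp one occurs. The probability that any of these events disagrees with its unrestricted version is $O\{1/(KH)\}\to0$. Hence whp some model with $s/K\in(\zeta_1,\zeta_2)$ has weight at least $\kappa H$.

Suppose next that $\kappa>\kappa_0$, and choose $\kappa_0<\kappa''<\kappa'<\kappa$. By (A.7) and monotonicity, whp the level intervals of all models with $\zeta_1\le s/K\le\zeta_2$ lie in $\{g:\Psi(g)\le\kappa''^3\}$. If one of them has length at least $\kappa H$, choose a subinterval of exactly that length. For fixed $\epsilon>0$ and large $n$, it lies either in $(0,2\epsilon)\cup(1-2\epsilon,1)$ or in $[\epsilon,1-\epsilon]$.

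For small $\epsilon$, the first possibility is excluded whp by Lemma 5 and the union bound in Appendix A.4, with $d=\kappa H/4$. The lemma applies at both ends, because for $g\ge d$ and large $n$,

$$K\zeta_g\le Kd^{-1/(2\alpha)}\le K^{1+1/(6\alpha)}\le k .$$

Under the second possibility, the subinterval contains $[g,g+\kappa'H]$ for some $g$ on a grid of spacing $(\kappa-\kappa')H/3$. By Lemma 6, the total probability is at most

$$O(H^{-1})\big\{K^{-(\kappa'/\kappa'')^3/3+o(1)}+4/K\big\}\to0 .$$

This proves (a).

*Proof of (b).* By (a), for each small $\epsilon>0$, whp no survivor has $s/K$ outside $[\zeta_--\epsilon,\zeta_++\epsilon]$. Also by (a), each fixed subinterval of $(\zeta_-,\zeta_+)$ whp contains a point of $\mathcal S^*/K$. This gives the Hausdorff convergence.

Every $\mathbf w\in\mathcal W^*$ has $\gamma_j=1$ for $j\le\min\mathcal S^*$ and $\gamma_j=0$ for $j>\max\mathcal S^*$. Each remaining coordinate contributes at least $\beta_j^2/(1+\beta_j^2)$ to $R$. This lower bound is attained up to $o_p(K)$ by setting $\gamma_j=\beta_{s'}^2/(1+\beta_{s'}^2)$ for $s<j\le s'$, whenever $s<s'$ are consecutive survivors. Hence, in probability,

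$$\frac1K\min_{\mathcal W^*}R\to\zeta_-+\int_{\zeta_-}^{\zeta_+}\frac{q}{1+q}\,d\zeta+\int_{\zeta_+}^\infty q\,d\zeta .$$

By (A.1) and Condition C.3, $r_n/K\to\int_0^\infty q/(1+q)\,d\zeta$. Equation (4) follows from (A.2). ∎

### A.6. Proof of Theorem 4

We use Yurinskii's coupling in the following form (Pollard 2002, Chapter 10, Theorem 10). Let $\mathbf S$ be a sum of independent centered $k$-vectors $\boldsymbol\chi_i$, let $\delta>0$, and put $\Delta=k\delta^{-3}\sum_iE\|\boldsymbol\chi_i\|^3$. On a possibly enlarged probability space, there is a centered normal vector $\mathbf T$ with the same covariance as $\mathbf S$ such that

$$P(\|\mathbf S-\mathbf T\|>3\delta)\le C\Delta(1+|\log\Delta|/k),$$

where $C$ is universal.

Put $M=k+\|\boldsymbol\beta\|^2$, $\varrho=\max_i\|\mathbf X_i\|$, and $\widetilde{\mathbf z}=\phi^{-1}\mathbf X^{\rm T}\{\mathbf y-b'(0)\mathbf 1\}$. Since $\max_i|\theta_{0i}|\le\varrho M^{1/2}\to0$, Taylor expansion gives

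$$\|E\widetilde{\mathbf z}-\boldsymbol\beta\|=O(\varrho M),\qquad\|\operatorname{cov}(\widetilde{\mathbf z})-\mathbf I_k\|_{\rm op}=O(\varrho M^{1/2}).$$

The third absolute moments of the centered summands of $\widetilde{\mathbf z}$ add up to $O(\varrho k)$. With $\delta=M^{-5}$, we have $\Delta=O(\varrho M^{17})\to0$. After adjusting the mean and covariance, we obtain $\mathbf z\sim N(\boldsymbol\beta,\mathbf I_k)$ with

$$\|\widetilde{\mathbf z}-\mathbf z\|=O_p(M^{-5}),\qquad\|\mathbf z\|=O_p(M^{1/2}).$$

Uniformly over $\|\mathbf a\|\le M$, and up to a term free of $\mathbf a$,

$$\frac2\phi\sum_i\{b(\mathbf X_i^{\rm T}\mathbf a)-y_i\mathbf X_i^{\rm T}\mathbf a\}=\|\mathbf a-\widetilde{\mathbf z}\|^2+O(\varrho M^3).$$

On the same ball, the KL loss of $\mathbf a$ is $\|\mathbf a-\boldsymbol\beta\|^2+O(\varrho M^3)$. By convexity, whp all candidate estimators exist and lie within $O\{(\varrho M^3)^{1/2}\}=o(M^{-7})$ of the corresponding truncations of $\widetilde{\mathbf z}$.

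Let $\mathcal G^0$, $\mathrm{KL}^0$, and $\widehat{\mathbf w}^0$ be the normal-model quantities computed from $\mathbf z$. The preceding bounds show that, uniformly over $\mathcal W$,

$$\mathcal G=\mathcal G^0+(\text{a term free of }\mathbf w)+O_p(M^{-4}),\qquad\mathrm{KL}=\mathrm{KL}^0+O_p(M^{-4}).$$

Lemma 1 therefore holds for the GLM.

The quadratic form (2) and the optimality of $\widehat{\mathbf w}^0$ give

$$\mathcal G^0(\mathbf w)-\mathcal G^0(\widehat{\mathbf w}^0)\ge\big(\min_jz_j^2\big)\,\|\boldsymbol\gamma-\widehat{\boldsymbol\gamma}^0\|^2 .$$

Since $P(\min_j|z_j|\le t/k)\le t$, we have $(\min_jz_j^2)^{-1}=O_p(k^2)$. It follows that

$$\|\widehat{\boldsymbol\gamma}-\widehat{\boldsymbol\gamma}^0\|=O_p(1/k),\qquad\max_s|\widehat w_s-\widehat w_s^0|=O_p(1/k).$$

Whp, the screened set of the GLM thus lies between the normal-model screened sets with thresholds $\tau_n+k^{-1/2}$ and $\tau_n-k^{-1/2}$. Because $k^{-1/2}=o\{(\log N_n/N_n)^{1/3}\}$, Theorems 1(a), 2, and 3 carry over through (A.2).

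For Theorem 1(b), note that $\sum_j\widehat\gamma_j^2-\sum_j(\widehat\gamma_j^0)^2=o_p(1)$ and that the threshold is at least $C(2k)^{-1/3}$. The screened set of the GLM therefore whp contains the normal-model set obtained with the constant $2C$. This completes the proof. ∎
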